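\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3truecm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ce}{\mathcal{C}_\eps}
\newcommand{\De}{\mathcal{D}_\eps}
\newcommand{\Ch}{\hat{\mathcal{C}}}
\newcommand{\Ct}{\tilde{\mathcal{C}}}
\newcommand{\Bp}{\mathcal{B}'}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title[The limit cost of entropic approximation]{The limit cost of entropic approximation:\\ a counterexample and a short proof}
\author{Claude}
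\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brizzi, De Pascale and Kausamo stated that entropic optimal transport with a lower semicontinuous cost converges to the transport problem for an essential regularization of the cost, defined through balls. We show that this statement is false, already for a cost with values $0$ and $1$ on the unit square. It becomes true when balls are replaced by measurable rectangles. In this form it has a short proof, which we give for Borel costs and any number of marginals. The same proof yields the original limit formula whenever that formula is correct.
\end{abstract}

\maketitle

\section{Introduction}

Take Borel probability measures $\mu$ and $\nu$ on Polish spaces $X$ and $Y$, put $\lambda:=\mu\otimes\nu$, and let $c:X\times Y\to[0,+\infty]$ be a Borel cost. The set $\Pi(\mu,\nu)$ of transport plans is compact and metrizable for narrow convergence. For $\eps>0$, entropic optimal transport is the minimization over this set of
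\[
\Ce(\gamma):=\int c\,d\gamma+\eps\mathcal H(\gamma|\lambda).
\]
Here $\mathcal H(\gamma|\lambda):=\int h\log h\,d\lambda\ge0$ if $\gamma=h\lambda$, and $\mathcal H(\gamma|\lambda):=+\infty$ if $\gamma\not\ll\lambda$.\footnote{In \cite{BDK} the constant $1$ is subtracted from the entropy. This changes the values by $\eps$ and has no effect on the limits.} The dual problem is the maximization over $L^1_\mu\times L^1_\nu$ of
\[
\De(u,v):=\J(u,v)-\eps\int e^{\frac{u\oplus v-c}{\eps}}\,d\lambda+\eps,
\qquad \J(u,v):=\int u\,d\mu+\int v\,d\nu,
\]
where $(u\oplus v)(x,y):=u(x)+v(y)$. On the product space, ``a.e.'' refers to $\lambda$. As in \cite{BDK}, we assume throughout that
\begin{equation}\label{A}\tag{$A$}
\int_Y c(x,y)\,d\nu(y)\le\K\quad\text{for all }x,\qquad
\int_X c(x,y)\,d\mu(x)\le\K\quad\text{for all }y,
\end{equation}
with $\K<+\infty$. In particular $c\in L^1_\lambda$.

For continuous costs the limit $\eps\to0$ is well understood: see \cite{Leo,CDPS} for the plans and \cite{NW} for the potentials. A discontinuous cost can behave differently, because $\Ce$ does not see its values on null sets \cite[Example 5.2]{NW}. Brizzi, De Pascale and Kausamo \cite[Proposition 4.1]{BDK} showed that the limit of the dual problem is the maximization of $\J$ over
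\[
\Bp:=\{(u,v)\in L^1_\mu\times L^1_\nu\ :\ u\oplus v\le c\ \text{a.e.}\}.
\]
Brannan and Gerolin \cite[Theorem 1.5]{BG} extended this to integrable costs and identified the limit value with the infimum of $\int c\,d\gamma$ over the plans $\gamma\ll\lambda$. That infimum need not be attained, so one still has to find the transport problem which the limit plans solve.

The main theorem of \cite{BDK} (Corollary 4.7 and Theorem 4.8 there, and Theorem 5.9 for several marginals) proposes an answer. It asserts that, for lower semicontinuous $c$, the values and, along subsequences, the optimizers converge to those of the transport problem with cost
\begin{equation}\label{tilde}
\tilde c(z):=\sup\{t\ :\ c>t\ \text{a.e. on some ball centred at }z\}.
\end{equation}
\emph{We do not prove this assertion as stated, because it is false.}

\begin{example}\label{counter}
Let $\mu=\nu$ be the Lebesgue measure on $X=Y=[0,1]$, and let $\Delta$ be the diagonal. Take a closed set $F\subset[0,1]$ with empty interior and measure $\frac12$, and define
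\[
c(x,y):=\begin{cases}1&\text{if }|x-y|>\dist(x,F),\\ 0&\text{otherwise.}\end{cases}
\]
This is the indicator of an open set, so it is lower semicontinuous and satisfies \eqref{A}. We have $c=1$ on $(F\times Y)\setminus\Delta$, and plans of finite entropy give no mass to $\Delta$. Therefore
\[
\Ce(\gamma)\ge\gamma(F\times Y)=\tfrac12\qquad\text{for all }\gamma\in\Pi(\mu,\nu)\text{ and }\eps>0 .
\]
On the other hand, $c$ vanishes on the open set $V:=\{(x,y):|x-y|<\dist(x,F)\}$, which contains $(x,x)$ for every $x$ in the dense set $[0,1]\setminus F$. Every ball centred on $\Delta$ thus meets $V$ in a set of positive measure, and $\tilde c=0$ on $\Delta$. The diagonal plan then gives
\[
\min_{\gamma\in\Pi(\mu,\nu)}\int\tilde c\,d\gamma=0 .
\]
\end{example}

The argument in \cite{BDK} breaks at the first step of the proof of Proposition 4.4, where $\Bp$ is replaced by its continuous elements on the grounds of density in $L^1$. Such an approximation need not respect the constraint. In the example, $(\one_F,0)\in\Bp$ has value $\frac12$, whereas a continuous pair in $\Bp$ satisfies $u\oplus v\le0$ on $\overline V\supset\Delta$ and has value at most $0$.

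The remedy is to change the regularization. A \emph{rectangle} is a product of Borel sets. A property holds \emph{marginally almost everywhere} (m.a.e.) if it holds on a rectangle whose sides have full measure; it then holds $\gamma$-a.e.\ for every plan $\gamma$. We call $f$ \emph{$\omega$-lower semicontinuous} ($\omega$-l.s.c.) if every set $\{f>t\}$ is a countable union of rectangles. The function $\tilde c$ is the largest l.s.c.\ function that lies below $c$ a.e. We use instead
\begin{equation}\label{hat}
\hat c:=\text{the largest $\omega$-l.s.c.\ function that lies below $c$ a.e.,}
\end{equation}
where ``largest'' is meant m.a.e. With $\Ch(\gamma):=\int\hat c\,d\gamma$, Theorem \ref{main} states that
\begin{equation}\label{limit}
\lim_{\eps\to0}\ \min_{\Pi(\mu,\nu)}\Ce=\min_{\Pi(\mu,\nu)}\Ch=\max_{\Bp}\J ,
\end{equation}
that limit plans are optimal for $\hat c$, and that limit potentials are Kantorovich potentials for $\hat c$. These are the conclusions of \cite{BDK} with $\hat c$ in place of $\tilde c$, and no semicontinuity of $c$ is needed. If $c$ is l.s.c., then $\hat c$, like $\tilde c$, equals $c$ a.e. Corollary \ref{criterion} says exactly when the limit formula with $\tilde c$ is valid; continuous costs, including the Coulomb cost, are such cases.

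The proof has three ingredients. In Section \ref{sec:bounds} we find bounded potentials by maximizing a linear functional on a convex set. In Appendix \ref{app} we construct $\hat c$ from a countable dense family of rectangles. In Section \ref{sec:limit} one chain of inequalities gives the theorem. The arguments apply to several marginals as well (Section \ref{sec:MM}). They use no covering or differentiation theorem, no Kantorovich duality theorem, and no result of \cite{BDK} or \cite{BG}.

Several ideas come from earlier work. The bounds on the entropic transform are those of \cite[Lemmas 2.6 and 2.7]{BDK}; see also \cite{DMG} and \cite[Lemma 2.1]{NW}. Proposition \ref{dual} is known from \cite{BDK,BG}. The cost $\hat c$ is an almost everywhere version of the rectification of Beiglb\"ock and Pratelli \cite{BP}. Their constraint is pointwise, so their construction leaves l.s.c.\ costs unchanged. They also use a fat Cantor set, for a related purpose \cite[Remark 2.6]{BP}. Countable unions of rectangles, and interiors taken with respect to them, belong to the theory of $\omega$-open sets \cite{EKS,STT}; compare the virtual continuity of \cite{VZP}. To our knowledge, Example \ref{counter} and the identification of the entropic limit with $\hat c$ are new.

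\section{Existence of uniformly bounded maximizers}\label{sec:bounds}

Fix $\eps>0$ and write $g_{u,v}:=e^{(u\oplus v-c)/\eps}$. The $(c,\eps)$-transform of a bounded function $v$ is
\begin{equation}\label{transform}
v^{c,\eps}(x):=-\eps\log\int_Y e^{\frac{v(y)-c(x,y)}{\eps}}\,d\nu(y).
\end{equation}

\begin{theorem}\label{exist}
There are Borel functions $u_\eps,v_\eps$ with values in $[-\K,\K]$ such that $\gamma_\eps:=g_{u_\eps,v_\eps}\lambda$ belongs to $\Pi(\mu,\nu)$.
\end{theorem}

\begin{proof}
Let $S$ be the set of pairs $(u,v)\in L^2_\mu\times L^2_\nu$ with
\[
|u|,|v|\le\K,\qquad \int u\,d\mu\ge0,\qquad\int v\,d\nu\ge0,\qquad\int g_{u,v}\,d\lambda\le1 .
\]
It contains $(0,0)$, it is bounded and convex, and it is closed by Fatou's lemma. Hence it is weakly compact, and $\J$ has a maximizer $(u,v)$ on $S$.

Put $w:=v^{c,\eps}$. From $v\le\K$ and $c\ge0$ we get $w\ge-\K$, and Jensen's inequality gives $w(x)\le\int(c(x,\cdot)-v)\,d\nu\le\K$. The first marginal of $g_{w,v}\lambda$ is $\mu$, and that of $g_{u,v}\lambda$ is $m\mu$ with $m:=e^{(u-w)/\eps}$. Since $\log m\le m-1$ and $\int m\,d\mu\le1$,
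\begin{equation}\label{gain}
\int(w-u)\,d\mu=-\eps\int\log m\,d\mu\ \ge\ \eps\int(1-m)\,d\mu\ \ge\ 0 .
\end{equation}
Thus $(w,v)\in S$, and maximality forces equality throughout \eqref{gain}. So $\log m=m-1$, that is $m=1$, $\mu$-a.e. The second marginal is treated in the same way.
\end{proof}

\begin{corollary}\label{duality}
The plan $\gamma_\eps$ is the only minimizer of $\Ce$, the maximizers of $\De$ are the pairs $(u_\eps+a,v_\eps-a)$ with $a\in\mathbb R$, and
\[
\Ce(\gamma_\eps)=\De(u_\eps,v_\eps)=\J(u_\eps,v_\eps).
\]
\end{corollary}

\begin{proof}
If $\gamma=h\lambda$ is a plan and both $\Ce(\gamma)$ and $\De(u,v)$ are finite, then
\[
\Ce(\gamma)-\De(u,v)=\eps\int\Big(h\log\frac{h}{g_{u,v}}-h+g_{u,v}\Big)\,d\lambda .
\]
The integrand is nonnegative and vanishes exactly where $h=g_{u,v}$. Both values are finite for $\gamma_\eps$ and $(u_\eps,v_\eps)$, since $c\in L^1_\lambda$ and the potentials are bounded. Their difference is then zero, so both are optimal. Any other minimizer has the density $g_{u_\eps,v_\eps}$, and any other maximizer satisfies $u\oplus v=u_\eps\oplus v_\eps$ a.e. The last equality of the statement holds because $\gamma_\eps$ has mass one.
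\end{proof}

\section{Passing to the limit}\label{sec:limit}

We need three properties of $\hat c$, proved in Theorem \ref{envelope}. First, $\hat c\le c$ a.e. Second, every $\omega$-l.s.c.\ function that lies below $c$ a.e.\ lies below $\hat c$ m.a.e. Third, $\Ch$ is lower semicontinuous on $\Pi(\mu,\nu)$.

\subsection{The dual problem}

Functions of the form $u\oplus v$ are $\omega$-l.s.c., by \eqref{sums}. The first two properties therefore show that $(u,v)\in L^1_\mu\times L^1_\nu$ belongs to $\Bp$ if and only if $u\oplus v\le\hat c$ m.a.e. In other words, $\Bp$ is the admissible set of the Kantorovich dual problem for $\hat c$. Integration gives
\begin{equation}\label{weak}
\J(u,v)\le\Ch(\gamma)\qquad\text{for all }(u,v)\in\Bp\text{ and }\gamma\in\Pi(\mu,\nu).
\end{equation}

\begin{proposition}\label{dual}
Every sequence $\eps_k\to0$ has a subsequence along which $(u_{\eps_k},v_{\eps_k})$ converges weakly* in $L^\infty_\mu\times L^\infty_\nu$. The limit $(u^*,v^*)$ of any such subsequence belongs to $\Bp$, and along it $\mathcal C_{\eps_k}(\gamma_{\eps_k})\to\J(u^*,v^*)$.
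\end{proposition}

\begin{proof}
The subsequence exists because the potentials are bounded by $\K$, and the values converge by Corollary \ref{duality}. Since $t\le\eps e^{t/\eps}$, every Borel set $E\subset X\times Y$ satisfies
\[
\int_E(u_\eps\oplus v_\eps-c)\,d\lambda\le\eps\,\gamma_\eps(E)\le\eps .
\]
In the limit, $\int_E(u^*\oplus v^*-c)\,d\lambda\le0$ for every $E$, so $(u^*,v^*)\in\Bp$.
\end{proof}

\subsection{The primal problem}

A plan of finite entropy does not charge $\{\hat c>c\}$, and the entropy is nonnegative. Hence
\begin{equation}\label{below}
\Ch\le\Ce\qquad\text{on }\Pi(\mu,\nu).
\end{equation}

\begin{theorem}\label{main}
Let $c\ge0$ be a Borel cost satisfying \eqref{A}. Then \eqref{limit} holds. Every sequence $\eps_k\to0$ has a subsequence along which $\gamma_{\eps_k}\to\gamma_0$ narrowly and $(u_{\eps_k},v_{\eps_k})\to(u^*,v^*)$ weakly*. For any such subsequence, $\gamma_0$ minimizes $\Ch$ and $(u^*,v^*)$ maximizes $\J$ on $\Bp$. Moreover $u^*\oplus v^*\le\hat c$ m.a.e., with equality $\gamma_0$-a.e.
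\end{theorem}

\begin{proof}
Proposition \ref{dual} and the compactness of $\Pi(\mu,\nu)$ provide the subsequence. Use in turn the lower semicontinuity of $\Ch$, inequality \eqref{below}, Proposition \ref{dual} and inequality \eqref{weak}:
\[
\Ch(\gamma_0)\le\liminf_k\Ch(\gamma_{\eps_k})\le\lim_k\mathcal C_{\eps_k}(\gamma_{\eps_k})=\J(u^*,v^*)\le\sup_{\Bp}\J\le\inf_{\Pi(\mu,\nu)}\Ch\le\Ch(\gamma_0).
\]
All these quantities are therefore equal. This proves the optimality of $\gamma_0$ and $(u^*,v^*)$. It also proves \eqref{limit}, because the common value does not depend on the subsequence. Finally, $\hat c-u^*\oplus v^*$ is nonnegative m.a.e.\ and has integral zero with respect to $\gamma_0$.
\end{proof}

\subsection{Comparison with the regularization by balls}

Write $\Ct(\gamma):=\int\tilde c\,d\gamma$. Proposition \ref{compare} gives $\Ct\le\Ch$ on $\Pi(\mu,\nu)$.

\begin{corollary}\label{criterion}
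The following statements are equivalent:
\begin{enumerate}
\item $\min\Ct=\min\Ch$;
\item $\min\Ce\to\max_{\Bp}\J=\min\Ct$, and every limit plan $\gamma_0$ minimizes $\Ct$.
\end{enumerate}
If $c:X\times Y\to[0,+\infty]$ is continuous, then $c=\tilde c=\hat c$ m.a.e., and Theorem \ref{main} holds with any of the three costs.
\end{corollary}

\begin{proof}
The equivalence follows from \eqref{limit} and $\min\Ct\le\Ct(\gamma_0)\le\Ch(\gamma_0)=\min\Ch$. For continuous $c$, Proposition \ref{compare} gives $c\le\tilde c\le\hat c\le c$ m.a.e.
\end{proof}

\begin{example}
We return to Example \ref{counter}. The complement of $V$ is closed, so Proposition \ref{compare} gives $\hat c\le1-\one_V$ m.a.e. The diagonal plan therefore has $\hat c$-cost at most $\frac12$, and the limit \eqref{limit} equals $\frac12$. The limit potentials have value $\frac12>\min\Ct$, so they are not admissible for $\tilde c$.

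The limit plans are not optimal for $\tilde c$ either. On $F\times Y$ the density of $\gamma_\eps$ is a.e.\ the product $e^{(u_\eps(x)-1)/\eps}e^{v_\eps(y)/\eps}$. Hence
\[
\gamma_\eps(A\times B)=2\mu(A)\,\gamma_\eps(F\times B)\qquad\text{for Borel sets }A\subset F,\ B\subset Y.
\]
By \eqref{rect} this identity passes to $\gamma_0$. Thus the restriction of $\gamma_0$ to $F\times Y$ is a product measure with an atomless factor, and it does not charge $\Delta$. It follows that $\Ct(\gamma_0)\ge\int c\,d\gamma_0\ge\frac12$.
\end{example}

\begin{remark}\label{topology}
The statement of \cite{BDK} is always true after a change of topology, as in \cite[Theorem 1(C)]{BP}. Given countably many Borel subsets of a Polish space, there is a finer Polish topology with the same Borel sets in which they are open \cite[\S13.A]{Kec}. Apply this to the sides of the rectangles in \eqref{construction}. Then $\hat c$ becomes l.s.c., so by Proposition \ref{compare} the function \eqref{tilde}, computed in the new topologies, equals $\hat c$ m.a.e.
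\end{remark}

\subsection{Two complements}

The next two results go beyond the statement of \cite{BDK} and were not used above. The first shows that $\Ch$ is the variational limit of the entropic functionals.

\begin{proposition}\label{gamma}
As $\eps\to0$, $\Ce$ $\Gamma$-converges to $\Ch$ on $\Pi(\mu,\nu)$.
\end{proposition}

\begin{proof}
The convex functionals $\Ce$ decrease as $\eps\downarrow0$. They therefore $\Gamma$-converge to the l.s.c.\ envelope $G$ of their pointwise limit \cite[Proposition 5.7]{DM}, and $G$ is convex. By \eqref{below}, $G\ge\Ch$. By the Hahn--Banach theorem, $G$ is the supremum of its minorants of the form $\gamma\mapsto\int\varphi\,d\gamma$ with $\varphi\in C_b(X\times Y)$.

Fix such a $\varphi$ and let $M:=\sup\varphi$. The cost $c-\varphi+M$ is nonnegative and satisfies \eqref{A} with another constant. Its entropic minima are at least $M$, because $\Ce(\gamma)\ge G(\gamma)\ge\int\varphi\,d\gamma$ for every plan. Proposition \ref{dual}, applied to this cost, gives bounded $u,v$ with $\J(u,v)\ge M$ and $u\oplus v+\varphi-M\le c$ a.e. The left-hand side is $\omega$-l.s.c.\ by \eqref{sums}, so it lies below $\hat c$ m.a.e. Integration gives $\int\varphi\,d\gamma\le\Ch(\gamma)$ for every plan, and hence $G\le\Ch$.
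\end{proof}

The second was obtained in \cite{NW} for continuous integrable costs.

\begin{proposition}\label{strong}
In Theorem \ref{main} the potentials converge in $L^p$ for every $p\in[1,+\infty)$.
\end{proposition}

\begin{proof}
We may take $u_\eps=v_\eps^{c,\eps}$ everywhere. Let $\bar u:=\limsup_k u_{\eps_k}$. If $\nu(B)>0$, restricting the integral in \eqref{transform} to $B$ and applying Jensen's inequality gives
\[
u_{\eps_k}(x)\le\frac1{\nu(B)}\int_B\big(c(x,\cdot)-v_{\eps_k}\big)\,d\nu-\eps_k\log\nu(B).
\]
So $\int_B(\bar u(x)+v^*-c(x,\cdot))\,d\nu\le0$ for all $x$ and $B$, which implies $(\bar u,v^*)\in\Bp$. By maximality, $\int\bar u\,d\mu\le\int u^*\,d\mu=\lim_k\int u_{\eps_k}\,d\mu$. Since $(u_{\eps_k}-\bar u)^+\to0$ pointwise and boundedly,
\[
\int|u_{\eps_k}-\bar u|\,d\mu=2\int(u_{\eps_k}-\bar u)^+\,d\mu+\int(\bar u-u_{\eps_k})\,d\mu\longrightarrow0 .
\]
Hence $\bar u=u^*$ $\mu$-a.e., and the uniform bound gives convergence in $L^p$. The argument for $v_{\eps_k}$ is symmetric.
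\end{proof}

\section{Several marginals}\label{sec:MM}

Let $\rho_1,\dots,\rho_N$ be Borel probability measures on Polish spaces $X_1,\dots,X_N$, with $N\ge2$. Put $Z:=\prod_iX_i$, $\lambda:=\bigotimes_i\rho_i$ and $\lambda_i:=\bigotimes_{j\ne i}\rho_j$, and let $\Pi$ be the set of plans with marginals $\rho_i$. We consider a Borel cost $c:Z\to[0,+\infty]$ such that
\begin{equation}\label{AM}\tag{$A^M$}
\int c\,d\lambda_i\le\K\qquad\text{for every }i\text{ and every }x_i\in X_i .
\end{equation}
For $u=(u_1,\dots,u_N)$ write $\oplus u:=\sum_iu_i(x_i)$ and $\J(u):=\sum_i\int u_i\,d\rho_i$. The objects $\Ce$, $\De$, $\Bp$, $\tilde c$ and $\hat c$ are defined as before, with $\oplus u$ in place of $u\oplus v$. Example \ref{counter} remains a counterexample for every $N$ if we add variables on which the cost does not depend.

\begin{theorem}
Assume \eqref{AM}. For every $\eps>0$, the functional $\De$ has a maximizer $u^\eps$ with $-(N-1)\K\le u_i^\eps\le\K$, unique up to additive constants with sum zero. The only minimizer of $\Ce$ is $\gamma_\eps:=e^{(\oplus u^\eps-c)/\eps}\lambda$, and
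\[
\lim_{\eps\to0}\Ce(\gamma_\eps)=\lim_{\eps\to0}\De(u^\eps)=\min_\Pi\Ch=\max_{\Bp}\J .
\]
The remaining conclusions of Theorem \ref{main} hold for $\gamma_\eps$ and $u^\eps$, as do Corollary \ref{criterion} and Propositions \ref{gamma} and \ref{strong}.
\end{theorem}

\begin{proof}
Let $u$ maximize $\J$ on the weakly compact convex set $S\subset\prod_iL^2_{\rho_i}$ defined by
\[
-(N-1)\K\le u_i\le\K,\quad\int u_i\,d\rho_i\ge0\quad(1\le i\le N),\qquad\int e^{\frac{\oplus u-c}{\eps}}\,d\lambda\le1 .
\]
Fix $i$, and put $v:=\sum_{j\ne i}u_j(x_j)$ and $w:=-\eps\log\int e^{(v-c)/\eps}\,d\lambda_i$. We have $w\ge-(N-1)\K$ because $v\le(N-1)\K$. We have $w\le\K$ by Jensen's inequality, because $\int v\,d\lambda_i\ge0$. Now \eqref{gain}, with $\mu=\rho_i$ and $m=e^{(u_i-w)/\eps}$, shows that replacing $u_i$ by $w$ gives an element of $S$. Maximality forces $m=1$ $\rho_i$-a.e. This holds for every $i$, so $e^{(\oplus u-c)/\eps}\lambda\in\Pi$.

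The proofs of Corollary \ref{duality}, Proposition \ref{dual}, Theorem \ref{main}, Corollary \ref{criterion} and Proposition \ref{gamma} now apply with $\oplus u$ in place of $u\oplus v$, since Appendix \ref{app} is written for $N$ factors. In the proof of Proposition \ref{strong}, take $\nu=\lambda_i$ and $v_\eps=\sum_{j\ne i}u_j^\eps$.
\end{proof}

\appendix

\section{Essential relaxation on rectangles}\label{app}

We keep the notation of Section \ref{sec:MM}. Here $c:Z\to[0,+\infty]$ is any Borel function. Open subsets of $Z$ are countable unions of rectangles, so l.s.c.\ functions are $\omega$-l.s.c. So is $\oplus u+\varphi$ when the $u_i$ are real Borel functions and $\varphi$ is continuous, because
\begin{equation}\label{sums}
\{\oplus u+\varphi>t\}=\bigcup_{q\in\mathbb Q^N}\Big(\prod_i\{u_i>q_i\}\Big)\cap\Big\{\varphi>t-\sum_iq_i\Big\}.
\end{equation}

\begin{theorem}\label{envelope}
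There is an $\omega$-l.s.c.\ function $\hat c:Z\to[0,+\infty]$ such that:
\begin{enumerate}
\item $\hat c\le c$ a.e.;
\item if $f$ is $\omega$-l.s.c.\ and $f\le c$ a.e., then $f\le\hat c$ m.a.e.;
\item $\gamma\mapsto\int\hat c\,d\gamma$ is lower semicontinuous on $\Pi$.
\end{enumerate}
Properties (1) and (2) determine $\hat c$ m.a.e.\ among $\omega$-l.s.c.\ functions.
\end{theorem}

\begin{proof}
Measure the distance between rectangles $\prod_iA_i$ and $\prod_iA_i'$ by $\sum_i\rho_i(A_i\triangle A_i')$. This pseudometric is separable, since each $L^1_{\rho_i}$ is. For rational $t>0$, let $\mathcal R_t$ be the family of rectangles on which $c\ge t$ a.e. Choose a countable dense subfamily $\mathcal R_t^0$ and define
\begin{equation}\label{construction}
\hat c:=\sup\{t\one_R\ :\ t\in\mathbb Q,\ t>0,\ R\in\mathcal R_t^0\}.
\end{equation}
The supremum is countable, so $\hat c$ is $\omega$-l.s.c.\ and (1) holds.

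Let $R=\prod_iA_i\in\mathcal R_t$, and choose $R^n=\prod_iA_i^n\in\mathcal R_t^0$ at distance at most $2^{-n}$ from $R$. By the Borel--Cantelli lemma, $\rho_i$-almost every point of $A_i$ lies in $A_i^n$ for all large $n$. Hence $\hat c\ge t$ m.a.e.\ on $R$. If $f$ is as in (2), then $\{f>t\}$ is a countable union of members of $\mathcal R_t$, so $\hat c\ge t$ m.a.e.\ on $\{f>t\}$. Letting $t$ run over the positive rationals proves (2), and uniqueness follows.

For (3), let $R=\prod_iA_i$ be any rectangle. For continuous $f_i:X_i\to[0,1]$ and every $\gamma\in\Pi$,
\begin{equation}\label{rect}
\Big|\gamma(R)-\int\prod_if_i(x_i)\,d\gamma\Big|\le\sum_i\|\one_{A_i}-f_i\|_{L^1_{\rho_i}} .
\end{equation}
The right-hand side can be made arbitrarily small, so $\gamma\mapsto\gamma(R)$ is continuous on $\Pi$. The maximum of finitely many functions $t\one_R$ is a finite linear combination of indicators of rectangles, so its integral is continuous too. By monotone convergence, $\gamma\mapsto\int\hat c\,d\gamma$ is a supremum of continuous functions.
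\end{proof}

\begin{proposition}\label{compare}
The regularizations $\tilde c$ and $\hat c$ are related as follows.
\begin{enumerate}
\item $\tilde c$ is the largest l.s.c.\ function that lies below $c$ a.e., and $\tilde c\le\hat c$ m.a.e.
\item If $c$ is l.s.c., then $c\le\tilde c$ everywhere and $c=\tilde c=\hat c$ a.e.
\item If $g:Z\to[0,+\infty]$ is upper semicontinuous and $c\le g$ a.e., then $\hat c\le g$ m.a.e.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{tilde}, the set $\{\tilde c>t\}$ is a union of open balls on each of which $c>t$ a.e. It is therefore open, and $c>t$ a.e.\ on it, since countably many of the balls cover it. Taking $t$ rational gives $\tilde c\le c$ a.e., and Theorem \ref{envelope} then gives $\tilde c\le\hat c$ m.a.e. If $f$ is l.s.c., $f\le c$ a.e.\ and $t<f(z)$, then $c>t$ a.e.\ on a ball centred at $z$. Hence $f\le\tilde c$. This proves (1). Taking $f=c$ and using $\hat c\le c$ a.e.\ proves (2).

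For (3), let $R=\prod_iA_i\in\mathcal R_t^0$. For m.a.e.\ $z\in R$, each coordinate $z_i$ lies in the support of $\rho_i|_{A_i}$. Every neighbourhood of such a point meets $R$ in a set of positive measure, so it contains points where $g\ge c\ge t$. Upper semicontinuity gives $g(z)\ge t$, and the claim follows from \eqref{construction}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} M.~Beiglb\"ock and A.~Pratelli, \emph{Duality for rectified cost functions}, Calc. Var. Partial Differential Equations \textbf{45} (2012), 27--41; arXiv:1009.1825.

\bibitem{BG} Z.~Brannan and A.~Gerolin, \emph{Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm}, arXiv:2612.50181.

\bibitem{BDK} C.~Brizzi, L.~De Pascale and A.~Kausamo, \emph{A regularized transportation cost stemming from entropic approximation}, arXiv:2501.03906.

\bibitem{CDPS} G.~Carlier, V.~Duval, G.~Peyr\'e and B.~Schmitzer, \emph{Convergence of entropic schemes for optimal transport and gradient flows}, SIAM J. Math. Anal. \textbf{49} (2017), 1385--1418.

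\bibitem{DM} G.~Dal Maso, \emph{An Introduction to $\Gamma$-Convergence}, Birkh\"auser, 1993.

\bibitem{DMG} S.~Di Marino and A.~Gerolin, \emph{An optimal transport approach for the Schr\"odinger bridge problem and convergence of Sinkhorn algorithm}, J. Sci. Comput. \textbf{85} (2020), article 27.

\bibitem{EKS} J.~A.~Erdos, A.~Katavolos and V.~S.~Shulman, \emph{Rank one subspaces of bimodules over maximal abelian selfadjoint algebras}, J. Funct. Anal. \textbf{157} (1998), 554--587.

\bibitem{Kec} A.~S.~Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Leo} C.~L\'eonard, \emph{From the Schr\"odinger problem to the Monge--Kantorovich problem}, J. Funct. Anal. \textbf{262} (2012), 1879--1920.

\bibitem{NW} M.~Nutz and J.~Wiesel, \emph{Entropic optimal transport: convergence of potentials}, Probab. Theory Related Fields \textbf{184} (2022), 401--424; arXiv:2104.11720.

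\bibitem{STT} V.~S.~Shulman, I.~G.~Todorov and L.~Turowska, \emph{Closable multipliers}, arXiv:1001.4638.

\bibitem{VZP} A.~M.~Vershik, P.~B.~Zatitskiy and F.~V.~Petrov, \emph{Virtual continuity of measurable functions and its applications}, arXiv:1410.0898.

\end{thebibliography}

\end{document}
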